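# A Sharp Lower Bound on the Sensitivity of Chain Graph Representatives of Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Markov equivalence class is usually displayed as a single chain graph (CG). We ask how many edges of this representative can change when one edge is deleted from a member of the class, for graphs of degree at most $\Delta\ge3$ with any number of vertices. Under the Lauritzen–Wermuth–Frydenberg (LWF) Markov property, every rule that selects a CG from each class changes at least $\sigma(\Delta)=\Delta^2-2\Delta^{3/2}+O(\Delta)$ edges in the worst case, where $\sigma$ is explicit. The largest CG attains this bound exactly, on CGs with no flags when $\Delta\ge5$ and on all CGs when $\Delta\ge25$. On directed acyclic graphs (DAGs) the optimum is $\Delta^2/4+O(\Delta)$, and the largest CG is within $\Delta/2$ of it. By contrast, a rule that avoids flags, or that preserves equivalence under the Andersson–Madigan–Perlman (AMP) Markov property, admits no finite bound even on DAGs of degree three.

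*Key words:* chain graph, essential graph, flag, largest chain graph, Markov equivalence, meta-arrow, sensitivity, structural Hamming distance

## 1. Introduction

*Chain graphs* (CGs) describe conditional independence by means of arrows and undirected edges, and include *directed acyclic graphs* (DAGs) as a special case. They can be read through the LWF-Markov property (Frydenberg, 1990) or the AMP-Markov property (Andersson *et al.*, 2001). The two readings agree on *CGs with no flags* (NF-CGs). Under either reading many graphs may define the same model, so one of them has to be chosen when models are stored, reported or compared.

Frydenberg (1990) proved that each LWF class has a *largest CG*. Volf & Studený (1999) identified its arrows, and Studený (1998) proposed to use it for DAG models too, although the *essential graph* (Andersson *et al.*, 1997) is the customary choice there. Representatives of AMP classes were studied by Andersson & Perlman (2006) and Roverato & Studený (2006).

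Roverato (2005) introduced the largest NF-CG, which generalizes the essential graph and is valid under both Markov properties. He showed that the largest CG, the largest NF-CG and the essential graph can all be obtained by repeatedly merging chain components, each merging being governed by a local rule.

It is natural to ask how far this locality extends from the single step to the final graph. If one edge of a sparse graph is wrong, how much of the representative is affected? The question arises whenever estimated models are compared by the structural Hamming distance (Tsamardinos *et al.*, 2006). It is known that essential graphs behave badly in this respect, because orientations propagate (Meek, 1995). Taeb *et al.* (2025, Example 1) give neighbouring models whose essential graphs are at a distance that grows linearly with the number of vertices. We know of no earlier bound, upper or lower, for the best possible representative.

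In this paper we determine that optimum. For $\Delta\ge3$ put

$$
\sigma(\Delta)=\Delta^2-\min\{g(\Delta-2)+r_1^2+\cdots+r_g^2\},\tag{1}
$$

where the minimum is over all $g\ge1$ and all positive integers $r_1,\dots,r_g$ with sum $\Delta-1$. Then $\sigma(\Delta)=\Delta^2-2\Delta^{3/2}+O(\Delta)$. We show that, however a CG is chosen from each LWF class, there is an NF-CG of degree at most $\Delta$ for which one deletion changes at least $\sigma(\Delta)$ edges of the representative. The choice is not assumed to be local, efficiently computable or invariant under relabelling.

The largest CG never does worse than $\sigma(\Delta)$, on NF-CGs if $\Delta\ge5$ and on all CGs if $\Delta\ge25$. On DAGs it is optimal up to an additive term smaller than $\Delta/2$. Finally, no representative that is valid under the AMP-Markov property has a bound independent of the number of vertices. Validity under both Markov properties, which motivates the largest NF-CG, is therefore incompatible with stability.

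Section 2 contains the definitions. Section 3 describes the largest CG by means of a forest, from which the upper bounds are derived in section 4. The lower bounds are given in section 5.

## 2. Preliminaries

For standard notions, such as *skeleton*, *decomposable graph* and *perfect numbering*, see Cowell *et al.* (1999). Some auxiliary facts, labelled *R.1*–*R.5*, are collected in appendix A.

### 2.1. Graph terminology

Graphs are finite, and undirected edges are called *lines*. The *degree* of a graph is the maximum degree of its skeleton. A set is *complete* if its vertices are pairwise adjacent, and a vertex is *simplicial* if the vertices adjacent to it form a complete set. The subgraph of $\mathcal G$ induced by $A$ is $\mathcal G_A$.

A CG has no semi-directed cycles, and its *chain components*, or simply components, are the connected components formed by its lines. We write $\mathrm{pa}(B)$ for the set of parents of a component $B$. The *meta-arrow* $A\Rightarrow B$ consists of all arrows from the component $A$ to the component $B$. We say that $B$ *follows* $A$ if a sequence of one or more non-empty meta-arrows leads from $A$ to $B$. This relation is a strict partial order.

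A *minimal complex* is an induced subgraph $\gamma\to v_1-\cdots-v_k\leftarrow\delta$. For $k=1$ it is an *immorality*. A *flag* is an induced subgraph $\gamma\to v-\delta$. The pair $(\{\gamma,\delta\},v)$ is a *triplex* if the three vertices form an immorality or a flag with middle vertex $v$.

### 2.2. Markov equivalence

Two CGs are LWF-Markov equivalent exactly when they are *complex-equivalent*, that is, share their skeleton and minimal complexes (Frydenberg, 1990). They are AMP-Markov equivalent exactly when they share their skeleton and triplexes (Andersson *et al.*, 2001). The two classes of $\mathcal G$ are denoted by $[\![\mathcal G]\!]_c$ and $[\![\mathcal G]\!]_t$. Between NF-CGs the two relations coincide, and both relations are inherited by induced subgraphs.

The largest CG $\mathcal L(\mathcal G)$ is the member of $[\![\mathcal G]\!]_c$ whose arrows belong to every member. The arrowhead of a non-empty meta-arrow $A\Rightarrow B$ is *insubstantial* if $\mathrm{pa}(B)\cap A$ is complete and each of its vertices is a child of every vertex of $\mathrm{pa}(B)\setminus A$. To *merge* a meta-arrow is to turn its arrows into lines.

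**Theorem 1** (Roverato, 2005, Theorems 8 and 9)

*Merging a meta-arrow of a CG $\mathcal G$ with an insubstantial arrowhead gives a CG in $[\![\mathcal G]\!]_c$. Moreover, $\mathcal G=\mathcal L(\mathcal G)$ if and only if $\mathcal G$ has no such meta-arrow.*

### 2.3. Sensitivity

For two graphs on the same vertex set, the *structural Hamming distance* $h(\mathcal G,\mathcal H)$ is the number of vertex pairs on which they differ, either in the presence of an edge or in its type or direction. Let $\mathcal F$ be one of the families $\mathsf{DAG}\subset\mathsf{NF}\subset\mathsf{CG}$ of all DAGs, NF-CGs and CGs.

**Definition 1**

A *representation* on $\mathcal F$ is a map $\rho$ that assigns to each $\mathcal G\in\mathcal F$ a graph $\rho(\mathcal G)\in[\![\mathcal G]\!]_c$ depending only on $[\![\mathcal G]\!]_c$. An *AMP-representation* is defined in the same way with $[\![\mathcal G]\!]_t$.

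The graph $\rho(\mathcal G)$ need not belong to $\mathcal F$.

**Definition 2**

The *sensitivity* $s_\rho(\mathcal F,\Delta)$ is the supremum of $h(\rho(\mathcal G^+),\rho(\mathcal G^-))$ over all $\mathcal G^+,\mathcal G^-\in\mathcal F$, on any vertex set, such that $\mathcal G^+$ has degree at most $\Delta$ and $\mathcal G^-$ is obtained from it by deleting one edge.

This is a worst-case version of the sensitivity of graph algorithms considered by Varma & Yoshida (2021). Throughout, $\Delta\ge3$.

Putting $s_i=r_i-1$ in (1) gives the form of $\sigma$ used in the proofs:

$$
\sigma(\Delta)=2\Delta-1+\max\Big\{\sum_{i=1}^g s_i(\Delta-3-s_i)\;:\;s_i\ge0,\ \sum_{i=1}^g(s_i+1)=\Delta-1\Big\}.\tag{2}
$$

For $\Delta=3,\dots,7$ its values are $5,7,11,15,22$.

## 3. The forest of insubstantial arrowheads

In this section we show that the outcome of the whole merging procedure can be read from the insubstantial arrowheads of the initial graph.

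**Definition 3**

A non-empty set $Q\subseteq P$ is a *cap* of the vertex set $P$ if any two vertices of $Q$ are joined by a line, and $\gamma\to\alpha$ for all $\gamma\in P\setminus Q$ and $\alpha\in Q$.

A cap consists of those vertices of $P$ that have no child in $P$, so it is unique. It is the intersection of $P$ with one component. The arrowhead of $A\Rightarrow B$ is insubstantial exactly when $\mathrm{pa}(B)$ has a cap contained in $A$. In this case we write $\pi(B)=A$, and we have

$$
\mathrm{pa}(B)\subseteq\pi(B)\cup\mathrm{pa}(\pi(B)).\tag{3}
$$

Since $B$ follows $\pi(B)$, the map $\pi$ defines a rooted forest on the components. Its roots are the components whose parent set has no cap. Let

$$
K(B)=\mathrm{pa}(B)\cap\big(\pi(B)\cup\pi^2(B)\cup\cdots\big).
$$

Thus $K(B)=\emptyset$ for a root. If $\mathrm{pa}(B)$ has cap $Q$, then (3) gives

$$
K(B)=Q\cup\big(\mathrm{pa}(B)\cap K(\pi(B))\big).\tag{4}
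$$

**Proposition 1**

*The components of $\mathcal L(\mathcal G)$ are the unions of the trees of the forest of $\mathcal G$. An arrow $\alpha\to\beta$ of $\mathcal G$, with $\beta$ in the component $B$, is a line in $\mathcal L(\mathcal G)$ if and only if $\alpha\in K(B)$.*

*Proof.* See the appendix.

The remaining arrows are the protected arrows of Volf & Studený (1999). Other invariants derived from merging are given by Studený *et al.* (2009). For our purpose the useful feature of the sets $K(B)$ is the following.

**Lemma 1**

*Every vertex of $K(B)$ is adjacent to every other vertex of $\mathrm{pa}(B)$.*

*Proof.* We use induction on the depth of $B$ in the forest. There is nothing to prove for a root. Let $Q$ be the cap of $\mathrm{pa}(B)$, and let $\alpha\in K(B)$ and $\gamma\in\mathrm{pa}(B)$ be distinct. If either lies in $Q$, they are adjacent. Otherwise $\alpha\in K(\pi(B))$ by (4) and $\gamma\in\mathrm{pa}(\pi(B))$ by (3), and the induction hypothesis applies.

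## 4. Sensitivity of the largest CG

Let $\mathcal G^-$ be obtained from a CG $\mathcal G^+$ by deleting an edge $e$, which is either $x\to y$ or $x-y$. Superscripts $\pm$ indicate the graph in which a quantity is computed. Let $Y$ be the component of $\mathcal G^+$ that contains $y$. In $\mathcal G^-$ it forms one or two components, which we call its *pieces*. All other components are common to the two graphs and have the same parents in both.

An arrow of $\mathcal G^-$ is *changed* if it is a line in exactly one of $\mathcal L(\mathcal G^+)$ and $\mathcal L(\mathcal G^-)$. The distance between these two graphs is one plus the number of changed arrows. A common component $B\ne Y$ is *critical* if $\mathrm{pa}(B)$ has a cap in $\mathcal G^+$ but not in $\mathcal G^-$.

**Lemma 2**

*(i) If $B$ is critical, then $x,y\in\mathrm{pa}(B)$ and $\pi^+(B)=Y$.*

*(ii) If $\alpha\to\beta$ is changed, then $\beta$ lies in $Y$ or in a component that follows $Y$ in $\mathcal G^+$. Furthermore, either $\alpha\in K^+(B)$ for a critical $B$, or $\alpha$ is the tail of a changed arrow into $Y$.*

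*Proof.* (i) Let $Q$ be the cap in $\mathcal G^+$. Since deleting $e$ destroys it, both ends of $e$ lie in $\mathrm{pa}(B)$ and at least one lies in $Q$. If $y\notin Q$, then $x\in Q$ and $y\to x$, which is false. Hence $y\in Q\subseteq Y$.

(ii) Let $B$ be the component of $\mathcal G^-$ that contains $\beta$. If $B$ is a piece or is critical, the claim follows from (i) and proposition 1.

Otherwise $\alpha$ belongs to exactly one of $K^+(B)$ and $K^-(B)$, so $\mathrm{pa}(B)$ has a cap in at least one of the graphs. A cap in $\mathcal G^-$ is also a cap in $\mathcal G^+$, and $B$ is not critical. Hence $\mathrm{pa}(B)$ has the same cap $Q$ in both graphs. By (4), $\alpha\notin Q$, and for $\beta'\in Q$ the arrow $\alpha\to\beta'$ is changed. We repeat the argument with this arrow. The process ends because $B$ follows the component of $\beta'$.

Lemma 2 traces every change back to $Y$, and lemma 1 then confines the tails to a few complete sets. Counting the edges that can leave those sets gives the upper bounds.

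**Theorem 2**

*For every $\Delta\ge3$,*

*(i) $s_{\mathcal L}(\mathsf{DAG},\Delta)\le\lfloor\Delta^2/4\rfloor+\Delta$;*

*(ii) $s_{\mathcal L}(\mathsf{NF},\Delta)\le\max\{\sigma(\Delta),\ \lfloor\Delta^2/4\rfloor+\Delta\}$;*

*(iii) $s_{\mathcal L}(\mathsf{CG},\Delta)\le\max\{\sigma(\Delta),\ (\Delta+1)^2/2+2\Delta-1\}$.*

*Proof.* See the appendix.

We note a consequence for the comparison of models. For DAGs $\mathcal D$ and $\mathcal D'$ on $V$, let $d(\mathcal D,\mathcal D')$ be the least number of additions and deletions of arrows that transform one into the other. The intermediate DAGs may have any degree, and may be replaced by equivalent DAGs at no cost. By the results of Chickering (2002), this is the model-oriented distance of Taeb *et al.* (2025).

**Corollary 1**

*If $\mathcal D$ and $\mathcal D'$ have degree at most $\Delta$, then*

$$
\frac{d(\mathcal D,\mathcal D')}{2\Delta}\le h(\mathcal L(\mathcal D),\mathcal L(\mathcal D'))\le2\Delta\big(\lfloor\Delta^2/4\rfloor+\Delta\big)\,d(\mathcal D,\mathcal D').
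$$

*Proof.* Write $d$ and $h$ for the two distances. Let $X$ be a smallest set such that $\mathcal D_{V\setminus X}$ and $\mathcal D'_{V\setminus X}$ are equivalent. Choosing one end of each edited arrow shows that $|X|\le d$. Choosing one vertex from each pair on which the largest CGs differ shows that $|X|\le h$.

Deleting all arrows that meet $X$ from both DAGs makes them equivalent. This gives a transformation of at most $2\Delta|X|$ steps within degree $\Delta$. The first inequality follows at once, and the second follows by applying theorem 2 to each step.

## 5. Lower bounds for arbitrary representations

### 5.1. The LWF-Markov property

An example on which the largest CG changes considerably does not suffice for a general lower bound, because another representation might direct the affected edges in advance. We show that a stable representation cannot do this everywhere.

Let $\Gamma$ be a connected decomposable graph with simplicial vertices $p_0,\dots,p_{g-1}$, where $g\ge2$. We call these vertices its *ports*. For $N\ge1$ construct an undirected graph $\mathcal U(\Gamma,N)$ as follows.

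1. Take a rooted tree with $2N$ levels, in which every node above the last level has $g-1$ children. Place a copy of $\Gamma$ at each node.
2. For $i\ge1$, join the port $p_i$ of each node above the last level to the port $p_0$ of its $i$th child.
3. Attach a new pendant vertex to every port not used in step 2, and add an isolated vertex $\omega$.

Every edge outside the copies is a bridge, so $\mathcal U(\Gamma,N)$ is decomposable.

**Theorem 3**

*Suppose that $\Gamma$ has degree at most $\Delta$ and that each port is adjacent to at most $\Delta-2$ vertices of $\Gamma$. Put $\mathcal U=\mathcal U(\Gamma,N)$, and let $\mathcal H\in[\![\mathcal U]\!]_c$ have an arrow inside every copy of $\Gamma$. Then one arrow can be added to some DAG in $[\![\mathcal U]\!]_c$ so that the resulting DAG $\mathcal D'$ has degree at most $\Delta$ and*

$$
h(\mathcal H,\mathcal H')\ge N\quad\text{for all }\mathcal H'\in[\![\mathcal D']\!]_c .
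$$

*Proof.* See the appendix.

It remains to find a graph $\Gamma$ in which one deletion forces as many arrows as theorem 2 allows.

**Theorem 4**

*For every $\Delta\ge3$ and every representation $\rho$ on $\mathsf{NF}$, it holds that $s_\rho(\mathsf{NF},\Delta)\ge\sigma(\Delta)$.*

*Proof.* Let $s_1,\dots,s_g$ attain the maximum in (2). The choice $g=1$ makes the sum negative, whereas taking all $s_i=0$ makes it zero. Hence $g\ge2$ and $s_i\le\Delta-3$. Put $m_i=\Delta-1-s_i\ge2$.

The graph $\Gamma$ has two vertices $x,y$ and, for each $i$, a set $W_i$ of $s_i$ vertices together with vertices $v_{i,1},\dots,v_{i,m_i}$. Its edges are those that make the following sets complete:

$$
W_i\cup\{x,y,v_{i,1}\}\qquad\text{and}\qquad W_i\cup\{v_{i,j},v_{i,j+1}\},\quad 1\le j<m_i .
$$

List first $x,y,W_1,\dots,W_g$, and then each sequence $v_{i,1},\dots,v_{i,m_i}$. This numbering is perfect, so $\Gamma$ is decomposable. The vertices of $A=\{x,y\}\cup W_1\cup\dots\cup W_g$ have degree $\Delta$, and $v_{i,j}$ has degree at most $s_i+3\le\Delta$. The simplicial vertices are exactly the $v_{i,m_i}$, which have degree $s_i+1\le\Delta-2$.

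Let $\mathcal U=\mathcal U(\Gamma,\sigma(\Delta))$ and $\mathcal H=\rho(\mathcal U)$. If $\mathcal H$ has an arrow inside every copy, theorem 3 gives the result. Otherwise fix a copy on which $\mathcal H$ is undirected.

Number this copy as above. Number the other copies in order of their distance from it in the tree, each in a perfect way starting from the port through which it is reached (*R.1*). Put the pendant vertices and $\omega$ last. The result is a perfect numbering of $\mathcal U$. Direct every edge from its earlier to its later end, except for the edges within the initial set $A$, and call the graph $\mathcal G^+$. It is a CG with no flags and no immoralities, so $\rho(\mathcal G^+)=\mathcal H$. Deleting $x-y$ gives another NF-CG $\mathcal G^-$.

In $\mathcal G^-$ the parent set $W_i\cup\{x,y\}$ of $v_{i,1}$ induces an undirected graph that is not complete, so it has no cap. For $j\ge2$ the parent set of $v_{i,j}$ has cap $\{v_{i,j-1}\}$. By proposition 1, the arrows

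$$
x\to v_{i,1},\qquad y\to v_{i,1},\qquad w\to v_{i,j}\quad(w\in W_i,\ 1\le j\le m_i)
$$

belong to $\mathcal L(\mathcal G^-)$, and therefore to $\rho(\mathcal G^-)$. All of them are lines in $\mathcal H$. Counting also the deleted edge, and using $g=\Delta-1-\sum_i s_i$, we obtain

$$
h(\rho(\mathcal G^+),\rho(\mathcal G^-))\ge1+2g+\sum_i s_i(\Delta-1-s_i)=\sigma(\Delta).
$$

For DAGs a much smaller example is enough.

**Proposition 2**

*For every $\Delta\ge3$ and every representation $\rho$ on $\mathsf{DAG}$, it holds that $s_\rho(\mathsf{DAG},\Delta)\ge\lfloor(\Delta+1)^2/4\rfloor+1$.*

*Proof.* Let $\mathcal H$ represent the class of the complete DAGs on a set $V$ of $\Delta+1$ vertices. Order $V$ so that all arrows of $\mathcal H$ point forwards. Let $J$ consist of the last $\lceil(\Delta+1)/2\rceil$ vertices, and choose distinct $x,y\in J$. Let $\mathcal D^+$ be a complete DAG with the order $J\setminus\{x,y\},\,x,\,y,\,V\setminus J$, and delete $x\to y$ to obtain $\mathcal D^-$.

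In $\mathcal D^-$ the first vertex of $V\setminus J$ has parent set $J$, which has no cap. The parent set of each later vertex has the preceding vertex as its cap. By proposition 1, all $\lfloor(\Delta+1)^2/4\rfloor$ arrows from $J$ to $V\setminus J$ belong to $\rho(\mathcal D^-)$. None belongs to $\mathcal H$, and the two graphs also differ on $\{x,y\}$.

The upper and lower bounds combine into our main result.

**Theorem 5**

*With minima taken over all representations on the family concerned,*

*(i) $\min_\rho s_\rho(\mathsf{CG},\Delta)=s_{\mathcal L}(\mathsf{CG},\Delta)=\sigma(\Delta)$ for $\Delta\ge25$;*

*(ii) $\min_\rho s_\rho(\mathsf{NF},\Delta)=s_{\mathcal L}(\mathsf{NF},\Delta)=\sigma(\Delta)$ for $\Delta\ge5$;*

*(iii) $\lfloor(\Delta+1)^2/4\rfloor+1\le\min_\rho s_\rho(\mathsf{DAG},\Delta)\le s_{\mathcal L}(\mathsf{DAG},\Delta)\le\lfloor\Delta^2/4\rfloor+\Delta$ for $\Delta\ge3$.*

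*Proof.* The upper bounds follow from theorem 2 and *R.5*. The lower bounds follow from theorem 4 and proposition 2, since a representation on $\mathsf{CG}$ restricts to one on $\mathsf{NF}$.

The two ends of (iii) differ by $\lfloor\Delta/2\rfloor-1$.

### 5.2. Graphs with no flags and the AMP-Markov property

A representation on $\mathsf{DAG}$ whose values have no flags is an AMP-representation. The next result therefore covers the essential graph and the largest NF-CG, as well as the representatives of Andersson & Perlman (2006) and Roverato & Studený (2006). It uses the familiar propagation of orientations (Meek, 1995) to show that no other choice within the AMP class removes the instability.

**Theorem 6**

*Let $\rho$ be an AMP-representation on $\mathsf{DAG}$, let $\Delta\ge3$ and $k=\lfloor\Delta/2\rfloor$, and let $n>k$. There are two DAGs that differ in one arrow, with $n+3$ vertices and degree at most $\Delta$, whose representatives are at distance at least $kn/2-k^2$. In particular, $s_\rho(\mathsf{DAG},3)=\infty$.*

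*Proof.* See the appendix.

These DAGs have at most $kn+3$ edges, so asymptotically at least half of all edges change.

## 6. Discussion

The two merging rules of Roverato (2005) differ only in that an inclusion between parent sets is replaced by an equality. With respect to stability they lead to opposite outcomes. The first gives a representative that is optimal in the ranges of theorem 5. The second gives one with infinite sensitivity, a defect shared by every representative with no flags. For DAGs of bounded degree, corollary 1 also shows that the Hamming distance between largest CGs agrees with the distance between the models, up to factors that do not depend on the number of variables.

The lower bounds concern representatives that are themselves CGs in the class. The pattern of a DAG (Verma & Pearl, 1991), which directs only the arrows of immoralities, changes in at most $2\Delta-1$ edges, but in general it is not such a graph. The quadratic order is thus the cost of requiring that the Markov property of the representative define the model.

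Three questions remain open: the exact optimum for DAGs, the exact optimum for the degrees excluded from theorem 5(i) and (ii), and the optimum for a prescribed number of vertices. The last may be smaller, because the graphs used in theorem 4 have at least exponentially many vertices in $\Delta$. The example of proposition 2 needs only $\Delta+1$.

## Appendix

### Appendix A: Some auxiliary facts

*R.1* A decomposable graph has a perfect numbering that starts at any prescribed vertex. Directing the edges along such a numbering gives a DAG with no immoralities.

*R.2* A decomposable graph is complete or has two non-adjacent simplicial vertices.

*R.3* If a chordless path in the skeleton of a CG begins with a forward arrow and ends with a backward arrow, then it contains a minimal complex. In particular, in a CG with no minimal complexes every component has a complete parent set.

*R.4* $\sigma(\Delta)=\Delta^2-2\Delta^{3/2}+O(\Delta)$.

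*R.5* $\sigma(\Delta)\ge\lfloor\Delta^2/4\rfloor+\Delta$ for $\Delta\ge5$, and $\sigma(\Delta)\ge(\Delta+1)^2/2+2\Delta-1$ for $\Delta\ge25$.

For *R.1* see Cowell *et al.* (1999). *R.2* is due to Dirac (1961). For *R.3*, take the last forward arrow and the first arrow after it. For its second assertion, join two non-adjacent parents by a shortest path through the component.

For fixed $g\le\Delta-1$, the least value of $\sum r_i^2$ in (1) is attained by nearly equal parts, and lies between $(\Delta-1)^2/g$ and $(\Delta-1)^2/g+g/4$. Hence, for every such $g$,

$$
\Delta^2-g(\Delta-2)-\frac{(\Delta-1)^2}{g}-\frac g4\ \le\ \sigma(\Delta)\ \le\ \Delta^2-2(\Delta-1)\sqrt{\Delta-2}.
$$

Taking $g=\lceil\sqrt\Delta\,\rceil$ proves *R.4*.

For $g=2$ the left side is $\Delta^2/4+\Delta+(\Delta-2)(\Delta-6)/4$. Together with $\sigma(5)=11$, this gives the first part of *R.5*. For $g=5$ the left side exceeds $(\Delta+1)^2/2+2\Delta-1$ by $(6\Delta^2-152\Delta+181)/20$, which is positive for $\Delta\ge25$.

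### Appendix B: Proofs

*Proof of proposition 1.* Let $A=\pi(B)$, and let $\mathcal G'$ be obtained by merging $A\Rightarrow B$ into the component $M=A\cup B$. By (3) the parent set of $M$ is $\mathrm{pa}(A)$. The other components keep their parents.

We claim that a vertex set $P$ has a cap in $\mathcal G$ if and only if it has one in $\mathcal G'$, and that the first cap is contained in the second. If $P$ misses $A$ or $B$, then $\mathcal G_P=\mathcal G'_P$. So assume that $P$ meets both.

A set disjoint from $M$ is a cap of $P$ in one graph exactly when it is a cap in the other. If the cap $Q$ in $\mathcal G$ meets $M$, then $Q\subseteq B$, because no arrow leads from $B$ to $A$. In that case $P\setminus Q\subseteq\mathrm{pa}(B)$. Since the arrowhead of $A\Rightarrow B$ is insubstantial, $Q\cup(P\cap A)$ is a cap in $\mathcal G'$. Conversely, if the cap in $\mathcal G'$ meets $M$, then it equals $P\cap M$, and $P\cap B$ is a cap in $\mathcal G$. This proves the claim.

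Applied to parent sets, the claim shows that the forest of $\mathcal G'$ is the forest of $\mathcal G$ with the edge between $A$ and $B$ contracted. Once all its edges have been contracted, no insubstantial arrowhead remains. By theorem 1 the graph obtained is $\mathcal L(\mathcal G)$, which proves the first assertion.

If $\alpha\in K(B)$, then $\alpha$ and $\beta$ lie in the same tree. If $\alpha\in\mathrm{pa}(B)\setminus K(B)$, repeated use of (3) shows that $\alpha$ is a parent of the root $R$ of the tree of $B$. Every other component of that tree follows $R$, so $\alpha$ lies outside the tree.

*Proof of theorem 2.* We use the notation of section 4 and put $h=h(\mathcal L(\mathcal G^+),\mathcal L(\mathcal G^-))$. By *tails* and *heads* we mean those of changed arrows. For a piece $Y'$ let

$$
J(Y')=K^+(Y)\cup K^-(Y')\subseteq\mathrm{pa}^+(Y).
$$

This set is complete by lemma 1, and it contains no head by lemma 2. By proposition 1 it contains the tail of every changed arrow into $Y'$. Moreover, if $B$ is critical and $Q$ is the cap of its parent set, then (4) and lemma 2 give

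$$
K^+(B)\subseteq Q\cup K^+(Y),\qquad Q=\mathrm{pa}(B)\cap Y.\tag{5}
$$

*Case 1: $Y=\{y\}$.* Put $J=J(Y)$ and $j=|J|$. By lemma 2 and (5), all tails lie in the complete set $J\cup\{y\}$. Every pair counted by $h$ is therefore an edge of $\mathcal G^+$ at $y$, or an edge from $J$ to a vertex outside $J\cup\{y\}$. Hence

$$
h\le\Delta+j(\Delta-j)\le\lfloor\Delta^2/4\rfloor+\Delta .
$$

*Case 2: $\mathrm{pa}^-(Y')=\mathrm{pa}^+(Y)$ for every piece $Y'$.* The components that $Y$ follows induce the same subgraph in $\mathcal G^+$ and $\mathcal G^-$. Hence $K^-(Y')=K^+(Y)$, and no arrow into $Y$ is changed. By lemma 2, all heads lie outside $Z=Y\cup\mathrm{pa}^+(Y)$, and all tails lie in $K^+(B_1)\cup\dots\cup K^+(B_g)\subseteq Z$, where $B_1,\dots,B_g$ are the critical components.

Let $W_i$ consist of the vertices of $K^+(B_i)\setminus\{x,y\}$ that lie in no $K^+(B_l)$ with $l<i$, and put $s_i=|W_i|$. By lemmas 1 and 2, the set $W_i\cup\{x,y\}$ is complete. The vertex $y$ is adjacent to $x$, to all of each $W_i$, and to at least one vertex of each $B_i$. As the $B_i$ are disjoint from $Z$, it follows that $\sum_i(s_i+1)\le\Delta-1$.

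A vertex of $W_i$ has at most $\Delta-1-s_i$ edges leaving $Z$. Each of $x$ and $y$ has at most $\Delta-1-\sum_i s_i$ such edges. Therefore

$$
h\le1+\sum_i s_i(\Delta-1-s_i)+2\Big(\Delta-1-\sum_i s_i\Big)=2\Delta-1+\sum_i s_i(\Delta-3-s_i).
$$

Appending terms $s_i=0$ until $\sum_i(s_i+1)=\Delta-1$, we obtain $h\le\sigma(\Delta)$ from (2).

*Case 3: some piece has fewer parents than $Y$.* Let $Q$ be as in (5).

If $e$ is an arrow, it is the only arrow from $x$ into $Y$. Every vertex of $Q$ is a child of $x$, so $Q=\{y\}$. If $e$ is a line, then $Y$ has two pieces. No third vertex is then joined by lines to both $x$ and $y$, so $Q=\{x,y\}$.

By lemma 2 and (5), every tail therefore lies in $\{x,y\}$ or in one of at most two sets $J(Y')$. At most $j(\Delta+1-j)\le(\Delta+1)^2/4$ edges leave a complete set of size $j$. Hence

$$
h\le1+2(\Delta-1)+(\Delta+1)^2/2 .
$$

Cases 2 and 3 are exhaustive, which proves (iii). A DAG always falls under case 1, which proves (i). If $\mathcal G^+$ has no flags, then every parent of $Y$ is a parent of each vertex of $Y$. So either $Y=\{y\}$ or case 2 applies, which proves (ii).

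*Proof of theorem 3.* We first show that each copy of $\Gamma$ contains a chordless path that begins with a forward arrow of $\mathcal H$ and ends at a port.

The subgraph of $\mathcal H$ induced by the copy is a CG with at least one arrow and no minimal complexes. Let $C$ be a component of this subgraph with no children in it, and let $P$ be its parent set there. Then $P\ne\emptyset$ because $\Gamma$ is connected, and $P$ is complete by *R.3*. By *R.2*, $C$ contains a simplicial vertex of $\Gamma_{C\cup P}$. All vertices of $\Gamma$ adjacent to it lie in $C\cup P$, so it is a port. Choose $\alpha\in P$, and take a shortest path from $\alpha$ to this port with all other vertices in $C$. This path has the required form.

Fix such a path at every node $t$ of the tree, and let $p_{i(t)}$ be the port at which it ends. Descend from the root, always moving from $t$ to its child number $\max\{1,i(t)\}$. This visits $2N$ nodes.

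If at least $N$ of them have $i(t)=0$, select those nodes, and let $p$ be the port $p_0$ of the root. Otherwise select the visited nodes with $i(t)\ge1$, and let $p$ be the port number $\max\{1,i(t)\}$ of the last visited node $t$. In both cases at least $N$ nodes are selected, and $p$ carries a pendant vertex $q$.

The path at a selected node ends at the port that leads towards $q$. It can be continued to $q$ along bridges and along shortest paths within the intervening copies. The extended path is chordless, since the edges outside the copies are bridges. Its last edge joins $p$ to $q$.

Direct $\mathcal U$ along a perfect numbering that starts at $q$. The resulting DAG is in $[\![\mathcal U]\!]_c$, and in it $q$ is the only parent of $p$. Add $\omega\to p$ to obtain $\mathcal D'$. Only ports have edges leaving their copies, and each has at most two, so $\mathcal D'$ has degree at most $\Delta$. Its only minimal complex is $q\to p\leftarrow\omega$.

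Let $\mathcal H'\in[\![\mathcal D']\!]_c$. It contains $q\to p$. If it also contained the initial arrow of the path at a selected node, then by *R.3* the extended path would contain a minimal complex of $\mathcal H'$ that avoids $\omega$. This is impossible. Hence $\mathcal H'$ lacks an arrow of $\mathcal H$ in each of at least $N$ disjoint copies.

*Proof of theorem 6.* Let $\mathcal U$ have vertices $v_1,\dots,v_n$, with $v_i$ and $v_j$ adjacent when $0<|i-j|\le k$. Add a pendant vertex $q$ at $v_1$, a pendant vertex $q'$ at $v_n$, and an isolated vertex $\omega$. Directing the edges along $q,v_1,\dots,v_n,q'$, or along the reverse order, gives two equivalent DAGs with no immoralities. Let $\mathcal H$ be their common representative.

Add $\omega\to v_1$ to the first DAG and $\omega\to v_n$ to the second. Both new DAGs have degree at most $\max\{2k,k+2\}\le\Delta$. Let $\mathcal H_1$ and $\mathcal H_2$ be their representatives.

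The only triplex of $\mathcal H_1$ is $(\{q,\omega\},v_1)$, so at least one of $q\to v_1$ and $\omega\to v_1$ is present. Suppose that $\alpha\to\beta$, that $\gamma\neq\alpha$ is adjacent to $\beta$ but not to $\alpha$, and that $(\{\alpha,\gamma\},\beta)$ is not a triplex. Then necessarily $\beta\to\gamma$. In particular, $v_1\to v_j$ for $2\le j\le k+1$.

We show by induction on $i$ that $v_i\to v_j\in\mathcal H_1$ whenever $i<j\le i+k$ and either $i=1$ or $j\ge k+2$. For $i\ge2$ put $l=\max\{1,i-k\}$. The induction hypothesis gives $v_l\to v_i$. Since $j-l>k$, the vertices $v_l$ and $v_j$ are not adjacent, and so $v_i\to v_j$.

There are $kn-k(k+1)/2$ edges among the $v_i$, and all but at most $k(k-1)/2$ of them point towards the larger index in $\mathcal H_1$. By symmetry, all but at most $k(k-1)/2$ point towards the smaller index in $\mathcal H_2$. Hence $h(\mathcal H_1,\mathcal H_2)\ge kn-2k^2$. By the triangle inequality, one of $h(\mathcal H,\mathcal H_1)$ and $h(\mathcal H,\mathcal H_2)$ is at least $kn/2-k^2$.
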